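# Ranking Patches at Cube-Root Cost via Tabulated Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit attention ranks $L$ image patches by their mean softmax attention in time linear in $L$. With random features, additive error $\epsilon$ costs about $de^{2\beta}/\epsilon^2$ features per patch, where $d$ is the dimension and $\beta$ bounds the logits. Coresets lower the dependence on $e^\beta/\epsilon$ from quadratic to linear. We show that on polynomially long inputs, *relative* error $\epsilon$ costs only $d+(d/\epsilon^2)^{1/3}$ operations per patch, up to an arbitrarily small power of $de^\beta/\epsilon$. For additive error, the cost is $d$ plus the cube root of the random-feature bound, up to the same factor. The algorithm applies a tabulated quadratic form to the features of a key and corrects the result with a few exact attention entries. For read-outs of every degree $g$, we prove that the optimal width of such estimators is $\epsilon^{-2/(g+1)}$, up to factors polynomial in $d$ and arbitrarily small powers.

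## 1 Introduction

An attention bottleneck lets a vision-based agent act on a few patches of its observation. Patch $i$ receives the score
$$r_i=\frac1L\sum_{j=1}^L\exp\big(\mathbf q_j^\top\mathbf k_i/\sqrt d\big),$$
and the patches with the highest scores are kept. Computing the scores directly takes time quadratic in $L$. The IAP-rank algorithm of Choromanski et al. [1] estimates them in linear time with random features.

Let all queries and keys have norm at most $R$, and put $\beta=R^2/\sqrt d$. The main theorem of [1] (Theorem 4.4 there) bounds the number of trigonometric features that give every score to within $\epsilon$. Its second half treats patches of low score with positive features.

The first bound should read $\widetilde O(de^{2\beta}/\epsilon^2)$. The printed version is additive in $\beta$, because its proof applies the factor $e^\beta$ to the failure probability instead of the accuracy. The exponential cannot be avoided by that estimator. For an orthogonal query and key of norm $R$, its variance with $m$ independent projections is $e^{2\beta}(1-e^{-2\beta})^2/(2m)$.

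Later methods reduce this cost, but in high dimension they still pay a fixed power of $e^\beta$ and at least $1/\epsilon$ per patch. We improve both dependences with one algorithm, which we call *Tabulated Attention Ranking* (TAR). The table gives the cost per patch for long inputs. It omits logarithms and factors polynomial in $d$, and $\eta>0$ is arbitrary.

| Method | Additive error $\epsilon$ | Relative error $\epsilon$ |
|---|---|---|
| Trigonometric features [1, 3, 4] | $e^{2\beta}\epsilon^{-2}$ | $e^{4\beta}\epsilon^{-2}$ |
| Sampling and hashing [11–13] | $e^{2\beta}\epsilon^{-2}$ | $e^{\Theta(\beta)}\epsilon^{-2}$ |
| Coresets [6–8] | $e^{\beta}\epsilon^{-1}$ | $e^{\Theta(\beta)}\epsilon^{-1}$ |
| **TAR** | $(e^{\beta}/\epsilon)^{2/3+\eta}$ | $e^{\eta\beta}\epsilon^{-2/3-\eta}$ |

The contributions are of two kinds. **Algorithmic:** we prove the last row of the table. In the additive bound, $e^{2\beta/3}$ can be replaced by $\bar r^{2/3}$, where $\bar r$ is the mean score. **Lower bounds:** we show that the exponent $2/3$ is the optimal width exponent in a class of estimators containing IAP-rank, weighted coresets and TAR, and that linear read-outs cannot beat the exponent $1$. Under the hyperclique hypothesis, no algorithm of any kind has a time exponent below $1/2$.

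## 2 Related Work

The first bound of [1] rests on uniform convergence of random Fourier features [2], later sharpened in [3]. Mahabadi, Silwal and Wagner [4] compute such features in near-linear time. They also show that nearly quadratic dependence on the accuracy is necessary for inner products of feature maps. The factor $e^{2\beta}$ is minimax optimal for the random features studied in [5].

Discrepancy methods replace the queries by $\widetilde O(\sqrt d\,e^\beta/\epsilon)$ representatives [6, 7], and they extend to normalized attention [8]. Polynomial expansions [9] can be cheaper than these methods, and than ours, when the dimension is small. The closest estimator to TAR is that of Chen et al. [10], who sketch the low-degree Taylor terms and keep a coreset for the remainder.

For relative error at Gaussian kernel density $\mu$, hashing gives query time $\epsilon^{-2}\mu^{-c}$. The exponent is $c=1/2$ in [11], about $0.173$ in [12], and about $0.05$ with larger polynomial space in [13] (quoted from memory). In our setting $\mu$ can be $e^{-\Theta(\beta)}$. Charikar, Kapralov and Waingarten [14] reach $1/\epsilon$ for polynomially decaying kernels. We know of no published bound below $1/\epsilon$ that holds in all dimensions.

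Our ingredients have separate origins:

- Tabulating answers over all short hash values comes from nearest neighbor search [15]. The sign estimator we use appears in [16].
- The truncated product of telescoping sums is Smolyak's construction [17], applied here to CountSketch [18].
- Evaluating split monomials by matrix multiplication goes back to Brent and Kung [19]. It is used for tensor features in [20].
- Control variates were applied to attention in [21].
- Counting sign patterns to bound approximation by ridge functions follows Maiorov [22].

## 3 Tabulated Attention for Ranking Patches

### 3.1 Ranking via TAR - Preliminaries

Put $x_j=\mathbf q_j/R$ and $y_i=\mathbf k_i/R$. These vectors lie in the unit ball $\mathbb B^d$, and $r_i=r(y_i)$ for
$$r(y)=\frac1L\sum_{j=1}^Le^{\beta x_j^\top y}\in[e^{-\beta},e^\beta].$$
The normalized setting of [1] is the case $\beta=\sqrt d$. For $\epsilon\in(0,1]$ and an integer $g\ge1$, define
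$$\Lambda=\frac{3de^\beta}{\epsilon},\qquad \lambda=\log\Lambda,\qquad m_g=\max\Big\{d,\Big(\frac{d^{g-1}}{\epsilon^2}\Big)^{\frac1{g+1}}\Big\},\qquad M=\frac{m_g^g}{d^{g-1}}.$$
Then $\beta\le\lambda$, $m_g\le\Lambda$, $1\le M\le\Lambda^2$ and $Mm_g\ge\epsilon^{-2}$. Arithmetic, comparisons, elementary functions, memory accesses and random draws have unit cost.

Fix $\kappa\in(0,1/10]$ and put $B=(1-2^{-\kappa})^{-1}$. Choose $\gamma\in(0,1]$ with $\gamma\log(8eB/\gamma)\le\kappa$, and set
$$\zeta=\gamma e^{-1-1/\gamma},\qquad h=\lfloor\gamma\lambda\rfloor,\qquad P(t)=\sum_{k=0}^h\frac{(2\beta t)^k}{k!}.$$
The constants $\zeta\le\gamma\le\kappa$ depend only on $\kappa$.

### 3.2 Ranking via TAR - The Estimator

TAR has four steps, each using fresh randomness.

**Core.** Draw $N=\lceil\Lambda^2\rceil$ queries uniformly with replacement, and relabel them $x_1,\dots,x_N$.

**Cells.** Draw $b=\lceil C_0\lambda/\zeta^2\rceil$ standard Gaussian vectors $\omega_s\in\mathbb R^{d+1}$, where $C_0$ is a large absolute constant. The cell $c(y)\in\{\pm1\}^b$ of a key lists the signs of $\omega_s^\top\big(y,\sqrt{1-\|y\|^2}\big)$. For each cell $c$, let $a_j$ be the number
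$$\frac{\sqrt{\pi/2}}{b}\sum_{s=1}^bc_s\,\omega_s^\top(x_j,0),$$
clipped to $[-1,1]$. It predicts $x_j^\top y$ for keys in that cell. Put
$$w_j=e^{\beta a_j},\qquad W=\frac1N\sum_{j=1}^Nw_j,\qquad u_j=\frac{(x_j,-a_j)}{\sqrt2},\qquad v=\frac{(y,1)}{\sqrt2}.$$
Then $u_j,v\in\mathbb B^{d+1}$ and $e^{\beta x_j^\top y}=w_je^{2\beta u_j^\top v}$. The weight $w_j$ carries almost all of the dynamic range, and the other factor is typically close to $P(u_j^\top v)$.

**Features.** Draw the map $\phi$ and the polynomials $Q_u$ of Lemma 4.2, for which $Q_u(\phi(v))$ approximates $P(u^\top v)$.

**Correction.** For each cell, draw a multiset $\mathcal J_c$ of $n=\lceil8\Lambda^{8\kappa}m_g\rceil$ independent indices, choosing $j$ with probability $w_j/(NW)$. For a key in cell $c$, return
$$\hat r(y)=\frac1N\sum_{j=1}^Nw_jQ_{u_j}(\phi(v))+\frac Wn\sum_{j\in\mathcal J_c}\Big(e^{2\beta u_j^\top v}-Q_{u_j}(\phi(v))\Big).\tag{1}$$
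The polynomial terms in (1) are merged in advance into one polynomial per cell.

**Strengths and limitations.** The table of cells is built in time independent of $L$. For $g=2$, all keys of a cell are then processed by two matrix products. However, the table size is a polynomial in $\Lambda$ of very large degree, and the products use fast matrix multiplication. The result is therefore asymptotic, and we report no experiments. Also, our guarantee holds for each input, whereas the first bound of [1] covers the whole ball with one draw. With fresh randomness at each of $I$ steps, adaptively chosen observations cost only the replacement of the failure probability $p$ by $p/I$.

## 4 The Theory of Tabulated Attention Ranking

We first fix the notions of accuracy and the class of estimators. All proofs are in the Appendix.

**Definition 4.1.** A ranking $\hat{\mathbf r}$ is *$\epsilon$-approximate*, as in [1], if $|\hat r_i-r_i|\le\epsilon$ for all $i$. It is *relatively $\epsilon$-approximate* if $|\hat r_i-r_i|\le\epsilon r_i$ for all $i$.

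An estimator has *degree $g$, width $m$ and $H$ cells* if
$$\hat r(y)=Q_{c(y)}(\varphi(y))+\sum_{s=1}^m\alpha_{c(y),s}\exp\big(\theta_{c(y),s}^\top y\big).\tag{2}$$
The maps $c:\mathbb B^d\to\{1,\dots,H\}$ and $\varphi:\mathbb B^d\to\mathbb R^m$ may be random, but they are independent of the queries. The polynomials $Q_c$ of degree at most $g$, the weights $\alpha_{c,s}\in\mathbb R$ and the vectors $\theta_{c,s}\in\mathbb R^d$ may depend arbitrarily on the queries and on these maps.

The case $g=H=1$ already contains IAP-rank, polynomial expansions, weighted coresets and their sums.

**Lemma 4.2.** *There are a random map $\phi:\mathbb B^{d+1}\to\mathbb R^{m'}$ with $m'\le2g\Lambda^{3\kappa}m_g$, and random polynomials $Q_u$ of degree $g$, such that for all $u,v\in\mathbb B^{d+1}$,*
$$\mathbb E\big(Q_u(\phi(v))-P(u^\top v)\big)^2\le\Lambda^{6\kappa}/M.$$
*The vector $\phi(v)$ is computable in time $O(\lambda^2(d+m'))$, and the coefficients of $Q_u$ in time $\Lambda^{O_g(1)}$.*

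Thus about $m_g$ features reach the accuracy of $M$ ordinary random features. The correction step divides the variance by about $m_g$ once more. The next theorem shows that the resulting exponent is the best possible.

**Theorem 4.3 (optimal width).** *Fix $g\ge1$ and $\eta>0$.*

*(a) There are $\kappa$ and $C$ such that, for all $L,d,\beta,\epsilon$, TAR has degree $g$, width $O(\Lambda^\eta m_g)$ and at most $\Lambda^C$ cells. For all queries and every key,*
$$\mathbb E\,\hat r(y)=r(y),\qquad \mathbb E\big(\hat r(y)-r(y)\big)^2\le\epsilon^2r(y)^2.\tag{3}$$

*(b) Fix any $C$, and let $\beta=1$. For every sufficiently small $\epsilon$ there is a dimension $d\le\epsilon^{-\eta}$ with the following property. Every estimator of degree $g$ with at most $\epsilon^{-C}$ cells that satisfies the inequality in (3) on all inputs has width at least $\epsilon^{-2/(g+1)+\eta}$.*

For $g\ge3$ we do not know how to evaluate the read-out in time near its width. For $g=2$ we do, and this gives the main result.

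**Theorem 4.4 (TAR approximating softmax attention).** *For every $\eta>0$ there is $C$ such that the following hold for all $L,d,\beta$, all $\epsilon\in(0,1]$ and all $p\in(0,1)$.*

*(a) With probability at least $1-p$, a relatively $\epsilon$-approximate ranking is computed in time*
$$O\Big(\Big[L\Lambda^\eta\Big(d+(d/\epsilon^2)^{1/3}\Big)+\Lambda^C\Big]\log\frac{2L}p\Big).$$

*(b) Let $\bar r=\frac1L\sum_ir_i\le e^\beta$. With probability at least $1-p$, an $\epsilon$-approximate ranking is computed in time*
$$O\Big(\Big[L\Lambda^\eta\Big(d+(d\bar r^2/\epsilon^2)^{1/3}\Big)+\Lambda^C\Big]\log\frac{2L}p\Big).$$

The term $\Lambda^C$ is absorbed once $L\ge\Lambda^C$. Part (b) is the counterpart of the first half of the theorem in [1]. Part (a) also serves the purpose of its second half. In the normalized setting, it keeps every score within a factor of two over $I$ steps, however small the score is. On long inputs the cost per patch is $e^{\eta\sqrt d}\,\mathrm{poly}(d)\log(2LI/p)$. The bound in [1] for a set $\mathcal P$ of unimportant patches is proportional to $|\mathcal P|^2I/p$.

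The dependence on $e^\beta$ has moved almost entirely into preprocessing. Conditionally, the dependence on $1/\epsilon$ cannot. The *hyperclique hypothesis* [23] asserts that, for every $\delta>0$, no randomized algorithm decides in time $O(L^{4-\delta})$ whether a 3-uniform hypergraph on $L$ vertices has four vertices spanning four edges.

**Proposition 4.5.** *Assume this hypothesis in the machine model under consideration. For no $\delta>0$ and $C$ can relatively $\epsilon$-approximate rankings be computed with probability $1-p$ in time $O\big((L\epsilon^{-1/2+\delta}+\Lambda^C)\log(2L/p)\big)$. This holds even for $\beta=1$ and $d=O(\epsilon^{-1/3})$.*

## 5 Conclusion

On polynomially long inputs, patches can be ranked to relative error $\epsilon$ at a cost per patch whose exponent is arbitrarily close to $0$ in $e^\beta$ and to $2/3$ in $1/\epsilon$. The second exponent is optimal for the width of quadratic estimators of the form (2), with error measured in mean square. For unrestricted algorithms, the gap between $1/2$ and $2/3$ remains open.

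## A APPENDIX: Ranking Patches at Cube-Root Cost via Tabulated Attention

### A.1 Results Used

Besides standard concentration inequalities, we use three published facts.

**(F1)** [24] For every $\kappa>0$ there is an integer $K$ such that an $m^K\times m$ matrix and an $m\times m$ matrix can be multiplied in $O(m^{K+1+\kappa})$ arithmetic operations. This is the statement $\omega(1,1,K)-K\to1$, together with the symmetry of the exponent in its arguments.

**(F2)** [25] If $s\ge k$, then $s$ real polynomials of degree at most $\Delta$ in $k$ variables take at most $(8e\Delta s/k)^k$ sign vectors in $\{-1,0,1\}^s$.

**(F3)** (Bonami's inequality [26]) A polynomial $f$ of degree $k$ on the uniform cube $\{\pm1\}^d$ satisfies $\|f\|_\nu\le(\nu-1)^{k/2}\|f\|_2$ for $\nu\ge2$.

### A.2 Proofs

For a random variable $X$, write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

#### A.2.1 Proof of Lemma 4.2

**One inner product.** Let $J$ be the least integer with $2^J\ge d+1$, so that $2^J\le2d$. For $0\le\ell<J$, let $S_\ell$ be a $2^\ell\times(d+1)$ CountSketch matrix. Its columns are independent, and each holds one uniform sign in a uniform row. Let $S_J$ be the identity.

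Put $t=u^\top v$, $t_\ell=(S_\ell u)^\top(S_\ell v)$ and $t_{-1}=0$. Then $t_J=t$, and for $\ell<J$,
$$\mathbb E(t_\ell-t)^2=2^{-\ell}\sum_{i\ne j}\big(u_i^2v_j^2+u_iv_iu_jv_j\big)\le2^{1-\ell}.$$
The differences $\Delta_\ell=t_\ell-t_{\ell-1}$ therefore satisfy
$$\sum_{\ell=0}^J\Delta_\ell=t,\qquad \|\Delta_\ell\|_2\le4\cdot2^{-\ell/2}.$$
Each $\Delta_\ell$ is the inner product of a function of $u$ with a function of $v$, in dimension at most $2^{\ell+1}$.

**Powers.** Take $h$ independent copies $\Delta^{(1)},\dots,\Delta^{(h)}$ of this construction. For $k\le h$,
$$t^k=\sum_{\boldsymbol\ell\in\{0,\dots,J\}^k}\ \prod_{i=1}^k\Delta^{(i)}_{\ell_i}.$$
By independence, the term indexed by $\boldsymbol\ell$ has norm at most $4^k2^{-|\boldsymbol\ell|/2}$, where $|\boldsymbol\ell|=\sum_i\ell_i$.

Keep the terms with $2^{|\boldsymbol\ell|}\le M$. Since $\sum_{\boldsymbol\ell}2^{-\kappa|\boldsymbol\ell|}\le B^k$, at most $M^\kappa B^k$ terms are kept. For the same reason, the norms of the other terms sum to at most $(4B)^kM^{\kappa-1/2}$.

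Let $\widehat P$ be the result of this truncation in every power of $P$. Using $\beta\le\lambda$, $h\le\gamma\lambda$ and $M\le\Lambda^2$, we get
$$\|\widehat P-P(t)\|_2\le M^{\kappa-\frac12}\sum_{k\le h}\frac{(8B\lambda)^k}{k!}\le M^{\kappa-\frac12}\Big(\frac{8B}\gamma\Big)^{\gamma\lambda}e^{\gamma\lambda}\le\Lambda^{3\kappa}M^{-1/2}.$$

**Splitting.** Consider a kept term. Give its $i$th factor the size $2^{\ell_i}\le2d\le2m_g$, and give a group of factors the product of their sizes. Remove the longest prefix of size at most $2m_g$, and do this $g-1$ times in total. If any factors remain, each removed prefix had size greater than $m_g/d$. The remaining group then has size at most $M(d/m_g)^{g-1}=m_g$.

We obtain $g$ groups, possibly empty, each of size at most $2m_g$. The product over a group is an inner product of two tensor products, of dimension at most $2^k\cdot2m_g$. An empty group gives the scalar $1$.

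Let $\phi(v)$ concatenate the $v$-side tensors of all groups of all kept terms. Each kept term is a product of $g$ linear forms in $\phi(v)$, with coefficients depending on $u$. Hence $\widehat P=Q_u(\phi(v))$ for a form $Q_u$ of degree $g$. The dimension satisfies
$$m'\le2gm_gM^\kappa\sum_{k\le h}(2B)^k\le2gm_g\Lambda^{2\kappa}(4B)^h\le2g\Lambda^{3\kappa}m_g.$$

There are $O(\lambda^2)$ sketches, each applied in time $O(d)$. Every coordinate of $\phi(v)$ is a product of at most $h$ of their entries. The same holds on the $u$-side, and expanding the products of linear forms takes time $\Lambda^{O_g(1)}$. ∎

#### A.2.2 Proof of Theorem 4.3(a)

Take $\kappa=\min\{\eta,1\}/10$. Formula (1) has the form (2), with $2^b=\Lambda^{O(1/\zeta^2)}$ cells and width $\max\{m',n\}=O(\Lambda^{8\kappa}m_g)$. Fix a key $y$ and write $r=r(y)$.

**The core.** The average $r_0=\frac1N\sum_{j\le N}e^{\beta x_j^\top y}$ has mean $r$. Each term is at most $e^\beta\le e^{2\beta}r$, so
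$$\operatorname{Var}r_0\le e^{2\beta}r^2/N\le\epsilon^2r^2/9,\qquad \mathbb Er_0^2\le\tfrac{10}9r^2.$$

**The cell.** Condition on the core and take $c=c(y)$. The variables $\sqrt{\pi/2}\,c_s\,\omega_s^\top(x_j,0)$ are independent over $s$ and have mean $x_j^\top y$. Their absolute values are those of Gaussians of variance at most $\pi/2$, so they are sub-Gaussian with an absolute constant. Clipping only reduces the error of their average.

For $C_0$ large, a union bound shows that the event
$$\mathcal G=\big\{|x_j^\top y-a_j|\le\zeta\text{ for all }j\le N\big\}$$
fails with probability at most $\Lambda^{-12}$. On $\mathcal G$ we have $W\le\Lambda^\zeta r_0$. Since $2u_j^\top v=x_j^\top y-a_j$, we also have
$$\big|e^{2\beta u_j^\top v}-P(u_j^\top v)\big|\le\sum_{k>\gamma\lambda}\frac{(\zeta\lambda)^k}{k!}\le\Big(\frac\zeta\gamma\Big)^{\gamma\lambda}e^{\gamma\lambda}=\Lambda^{-1}\le M^{-1/2}.\tag{4}$$
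Off $\mathcal G$, the left side of (4) is at most $e^{2\beta}\le\Lambda^2$, and $W\le e^\beta\le\Lambda^2r$.

**The correction.** Put $\rho_j=e^{2\beta u_j^\top v}-Q_{u_j}(\phi(v))$. Given the core, the cells and the features, the estimator (1) has mean $r_0$. In particular it is unbiased for $r$. Its conditional variance is at most
$$\frac{W^2}n\sum_{j=1}^N\frac{w_j}{NW}\,\rho_j^2.$$

Average this expression over the features, which are independent of the $u_j$. On $\mathcal G$, Lemma 4.2 and (4) give $\|\rho_j\|_2\le2\Lambda^{3\kappa}M^{-1/2}$. The average is then at most
$$\frac{4\Lambda^{8\kappa}r_0^2}{nM}\le\frac{r_0^2}{2m_gM}\le\frac{\epsilon^2r_0^2}2.$$
Off $\mathcal G$ we have $\|\rho_j\|_2\le2\Lambda^2$, so the average is at most $4\Lambda^8r^2$.

The law of total variance and $\Lambda\ge3/\epsilon$ now give
$$\operatorname{Var}\hat r(y)\le\Big(\frac19+\frac59+\frac4{81}\Big)\epsilon^2r^2\le\epsilon^2r^2.\qquad∎$$

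#### A.2.3 Proof of Theorem 4.3(b)

We hide one random sign in each query. An accurate estimator would reveal most of the signs even after its polynomial part is projected away. Its exponential terms have too few parameters to do so.

Fix a large integer $s$, and put
$$d=\big\lfloor\epsilon^{-1/((g+1)s+1)}\big\rfloor,\qquad D=2gs+1,\qquad L=d^{2s}\le d^{D-1}.$$
The number of cells is $H\le d^{O(1)}$. All asymptotics refer to $d\to\infty$ with $g,s,C$ fixed. We assume $m\le d^{2s-2}$ and derive a contradiction. This suffices, because for large $s$ and small $\epsilon$ we have $d\le\epsilon^{-\eta}$ and $d^{2s-2}\ge\epsilon^{-2/(g+1)+\eta}$.

**The instance.** The queries are $\sigma_jq_j/\sqrt d$ for $j\le L$, where $q_j\in\{\pm1\}^d$ and $\sigma_j\in\{\pm1\}$ are independent and uniform. The key is $z/\sqrt d$ for a uniform $z\in\{\pm1\}^d$. Repeating the queries gives arbitrarily long instances with the same scores.

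Let $\tau=\tanh(1/d)$, let $e_k$ be the elementary symmetric polynomials, and let $\circ$ be the entrywise product. Then
$$e^{q^\top z/d}=\cosh^d(1/d)\sum_k\tau^ke_k(q\circ z).$$
With both sums running over odd $k\ge D$, define
$$Z=\sum_k\tau^{2k}\binom dk=\Theta(d^{-D}),\qquad \psi_q(z)=Z^{-1/2}\sum_k\tau^ke_k(q\circ z).$$
As a function of $z$, the score decomposes as
$$r=r_{\rm ev}+r_{\rm low}+\vartheta\sum_{j=1}^L\sigma_j\psi_{q_j},\qquad \vartheta=\Theta(d^{-D/2}/L).\tag{5}$$
Here $r_{\rm ev}=\frac1L\sum_j\cosh(q_j^\top z/d)$ does not depend on $\sigma$, and $r_{\rm low}$ has degree less than $D$.

**Restriction to a cell.** Condition on the maps $c$ and $\varphi$. The cells of density at least $1/(2H)$ cover at least half of the cube. Fix such a cell $S$, and work in $L^2(S)$ with the uniform probability measure. All estimates below are uniform in $S$ and $\varphi$.

The operator $\Sigma=\mathbb E_q\,\psi_q\otimes\psi_q$ has kernel
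$$\Sigma(z,z')=Z^{-1}\sum_{k\ge D,\ k\text{ odd}}\tau^{2k}e_k(z\circ z').$$
The kernel equals $1$ on the diagonal, so $\operatorname{tr}\Sigma=1$. By (F3), $\|e_k\|_\nu\le(\nu d)^{k/2}$ on the full cube. Summing geometric series gives, for each $z$ and for $\nu=\log d$,
$$\mathbb E_q\,\psi_q(z)^4=O(1),\qquad \|\Sigma(z,\cdot)\|_\nu=O\big((\nu/d)^{D/2}\big).$$
Restriction to $S$ increases an $L^\nu$ norm by a factor of at most $(2H)^{1/\nu}=O(1)$. Hence the Hilbert–Schmidt norm on $L^2(S)$ satisfies
$$\|\Sigma\|_{\rm HS}^2=O\big((\log d/d)^D\big)=o\big(d^{-D+1/2}\big).\tag{6}$$

**Removing the read-out.** Let $V\subseteq L^2(S)$ be spanned by the polynomials of degree at most $g$ in $\varphi$ and the polynomials of degree less than $D$ in $z$. Then
$$\dim V\le(m+1)^g+O(d^{D-1})=O(d^{D-1}).$$
Let $\Pi$ be the projection onto $V^\perp$, and put $\xi_j=\Pi\psi_{q_j}$. By (6),
$$\mathbb E\|\xi_j\|^2\ge1-\sqrt{\dim V}\,\|\Sigma\|_{\rm HS}=1-o(1),\qquad \mathbb E\|\xi_j\|^4=O(1).$$
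By the Paley–Zygmund inequality and independence, the set $A=\{j:\|\xi_j\|\ge1/2\}$ has size $\Omega(L)$ with probability $1-o(1)$.

For $i\ne j$ we have $\mathbb E\langle\xi_i,\xi_j\rangle^2=\|\Pi\Sigma\Pi\|_{\rm HS}^2\le\|\Sigma\|_{\rm HS}^2$. By (6) and Markov's inequality, with probability $1-o(1)$,
$$F:=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle^2\le L/\sqrt d.$$
Fix $q_1,\dots,q_L$ with these two properties.

Define $T:L^2(S)\to\mathbb R^A$ by $(Tf)_i=\langle\xi_i,f\rangle/\|\xi_i\|$. This map vanishes on $V$. Since $\|TT^*-I\|_{\rm HS}^2\le16F$, at most $16F$ eigenvalues of $TT^*$ exceed $2$. Let $U$ be the span of the corresponding eigenvectors. Then
$$\operatorname{dist}(Tf,U)\le\sqrt2\,\|f\|\quad\text{for all }f\in L^2(S).\tag{7}$$
By (5), we can write $T(r-r_{\rm ev})/\vartheta=\mathbf a+\mathbf b$, where
$$\mathbf a_i=\sigma_i\|\xi_i\|,\qquad \mathbf b_i=\sum_{j\ne i}\sigma_j\frac{\langle\xi_i,\xi_j\rangle}{\|\xi_i\|}.$$
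Since $\mathbb E_\sigma\|\mathbf b\|^2\le4F$, we have $\|\mathbf b\|=o(\sqrt L)$ with probability $1-o(1)$.

**Counting signs.** Consider all vectors
$$T(f-r_{\rm ev})/\vartheta-\mathbf u,$$
where $f$ has the form (2) on $S$ and $\mathbf u\in U$. This family does not depend on $\sigma$.

The polynomial part of $f$ is annihilated by $T$. On the cube, each exponential term can be written as $\alpha'\prod_{i\le d}(1+\tau_iz_i)$ for real $\alpha',\tau_1,\dots,\tau_d$. The family therefore lies in the image of a polynomial map of degree at most $d+1$ in at most
$$m(d+1)+16F=O(L/\sqrt d)$$
variables. By (F2), it has $e^{o(L)}$ sign vectors.

A fixed sign vector agrees with $\sigma$ on three quarters of $A$ with probability at most $e^{-|A|/8}$. So with probability $1-o(1)$, every member of the family fails to have the sign $\sigma_i$ on at least a quarter of $A$. Every member is then at distance at least $\sqrt{|A|}/4$ from $\mathbf a$.

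Apply this to $f=\hat r$, taking for $\mathbf u$ the point of $U$ nearest to $T(\hat r-r)/\vartheta$. By (7),
$$\frac{\sqrt{|A|}}4\le\|\mathbf b\|+\frac{\sqrt2}{\vartheta}\,\|\hat r-r\|_{L^2(S)}.$$
Thus, with probability $1-o(1)$,
$$\|\hat r-r\|_{L^2(S)}^2=\Omega(\vartheta^2L)=\Omega\big(d^{-2(g+1)s-1}\big).$$

Averaging over the large cells and over $(c,\varphi)$ gives the same lower bound for the mean squared error on the random instance. But $r\le e$, so (3) bounds that error by $e^2\epsilon^2\le e^2d^{-2(g+1)s-2}$. This is a contradiction for large $d$. ∎

#### A.2.4 Proof of Theorem 4.4

**One copy.** Take $g=2$ and $\kappa=\min\{\eta,1\}/10$, and put
$$m=\max\{m',n\}=O(\Lambda^{8\kappa}m_2),$$
so that $d\le m=O(\Lambda^2)$. There are $\Lambda^{O_\eta(1)}$ cells, and each involves only the $N$ core queries. All samples and quadratic forms are therefore built in time $\Lambda^{O_\eta(1)}$. Computing the cell and the features of one key takes time $O_\eta(\lambda^2m)$.

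Suppose a cell receives $L_c$ keys. Multiply the matrix of their features by the matrix of the cell's quadratic form. Also multiply the matrix of the keys by the matrix of the cell's sampled queries. From these two products, all values (1) follow in $O(L_cm)$ operations.

After padding, both products have shape $(L_c\times m)(m\times m)$. Split the rows into blocks of $m^K$ and apply (F1). The cost is $O((L_c+m^K)m^{1+\kappa})$. Summing over the cells, any $L'$ keys are processed in time
$$O\big(L'\Lambda^{10\kappa}m_2\big)+\Lambda^{O_\eta(1)}.$$

**Part (a).** Run TAR with accuracy $\epsilon/2$. By (3) and Chebyshev's inequality, a given score has relative error above $\epsilon$ with probability at most $1/4$. The median of $O(\log(2L/p))$ independent copies reduces this probability to $p/(2L)$. A union bound over the keys proves (a).

**Part (b).** First apply (a) with accuracy $1/2$. With probability at least $1-p/2$, this gives $\tilde r_i\in[r_i/2,3r_i/2]$ for all $i$. Assume this event.

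Let $\epsilon_i$ be the largest power of two not exceeding $\min\{1,\epsilon/(2\tilde r_i)\}$. Then
$$\epsilon_ir_i\le\epsilon,\qquad 1/\epsilon_i\le\max\{1,6r_i/\epsilon\}.$$
There are $O(\lambda)$ distinct values of $\epsilon_i$. For each value, run the procedure of (a), with $\eta/2$ in place of $\eta$, on the keys having that value. With probability at least $1-p/2$, every resulting score is within $\epsilon$ of the truth.

In each call the parameter $\Lambda$ is replaced by a number at most $2\Lambda^2$. Apart from the tables and the repetitions, the total cost is therefore
$$O\Big(\Lambda^\eta\sum_{i=1}^L\Big(d+(dr_i^2/\epsilon^2)^{1/3}\Big)\Big).$$
Concavity gives $\sum_ir_i^{2/3}\le L\bar r^{2/3}$. Enlarging $C$ absorbs the cost of the tables. ∎

#### A.2.5 Proof of Proposition 4.5

Suppose such an algorithm exists, with $\delta\le1/2$ and $C\ge1$. Given a hypergraph on $L$ vertices, put $b=\lceil L^{1/(8C)}\rceil$. Add isolated vertices so that $4b^3$ divides $L$, and split the vertices into blocks of size $b$.

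Fix an ordered triple of blocks $V_1,V_2,V_3$, not necessarily distinct. Use $d=3b^2$ coordinates, indexed by the disjoint union of $V_1\times V_2$, $V_2\times V_3$ and $V_1\times V_3$.

Each vertex $z$ gives a key $y_z$. Its coordinate $(v,v')$ equals $1/(2b)$ if $\{z,v,v'\}$ is an edge, and $0$ otherwise. Each edge $(v_1,v_2,v_3)\in V_1\times V_2\times V_3$ determines a set $E$ of three coordinates, and gives the eight queries $\frac12\mathbf 1_A$ for $A\subseteq E$. All these vectors lie in $\mathbb B^d$, and
$$\sum_{A\subseteq E}(-1)^{3-|A|}e^{\mathbf 1_A^\top y_z/2}=\prod_{a\in E}\big(e^{y_z(a)/2}-1\big).$$
This quantity is at least $(4b)^{-3}$ if $z,v_1,v_2,v_3$ span four edges, and it is zero otherwise.

Form one instance from the queries with $|A|$ odd and another from those with $|A|$ even. Pad each with zero vectors to $4b^3$ queries, and repeat the queries to length $L$. The two scores of $z$ are equal unless $z$ completes a clique in this triple of blocks. In that case they differ by at least $1/(256b^6)$.

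All scores are at most $e$, so relative accuracy $\epsilon=1/(4000b^6)$ distinguishes the two cases. With this choice, $d=O(\epsilon^{-1/3})$ and $\Lambda^C=O(b^{8C})=O(L)$.

Take $p=L^{-4}$ and run over all $(L/b)^3$ triples of blocks. With high probability this decides the problem in time $O(L^4b^{-6\delta}\log L)$, which contradicts the hypothesis. ∎
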